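\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\step}{step}

\begin{document}

\title{The Optimal Common Gain for Filtering Interacting Particle Systems Is NP-Hard to Compute}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dorogovtsev, Han, Hlyniana and Li estimate the solution of a linear stochastic differential equation with interaction by a linear filter with one time-dependent gain, common to all particles. They give a necessary condition for this gain to be optimal. We show that, unless P${}={}$NP, their condition cannot be improved to an efficient solution. For bounded piecewise constant coefficients given in binary, computing the least error in this class of filters to high relative accuracy is NP-hard already in dimension one. In every fixed dimension $n\ge3$ it is NP-hard to approximate this error within a factor $2^{T^{1-\varepsilon}}$, where $T$ is the horizon, although the zero gain is within a factor $2^{O(T)}$. We also construct scalar systems in which a locally optimal gain is worse than the optimum by a factor exponential in $T$.
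\end{abstract}

\section{Introduction}

In this paper, we prove lower bounds for the problem of designing a linear filter for a stochastic differential equation (SDE) with interaction. Such equations go back to Dorogovtsev \cite{Dor}. A particle $x(u,\cdot)$ starts from every point $u$, and its motion depends on the current distribution of all particles. In the linear case, the signal and the measurements are
\begin{equation}\label{model}
\left\{\begin{array}{ll}
dx(u,t)=\big(A(t)x(u,t)+B(t)\bar x_t\big)dt+\sigma(u,t)dW(t),& x(u,0)=u,\\[2pt]
dy(u,t)=\big(C(t)x(u,t)+D(t)\bar x_t\big)dt+\gamma(u,t)dV(t),& y(u,0)=u,
\end{array}\right.
\end{equation}
where $t\in[0,T]$ and a bar denotes the integral in $u$ against the initial mass distribution $\mu_0$.

Dorogovtsev, Han, Hlyniana and Li \cite{DHHL} consider the unbiased filters
\begin{equation}\label{filter}
dz=(Az+B\bar z)dt+\Gamma(t)\big[dy-(Cz+D\bar z)dt\big],\qquad z(u,0)=u,
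\end{equation}
and look for a gain $\Gamma\in L^\infty$ that minimizes
\begin{equation}\label{cost}
J(\Gamma)=\int_{\R^n}\int_0^T\mathbb E\|x(u,t)-z(u,t)\|^2dt\,\mu_0(du).
\end{equation}
Their main theorem is a first-order necessary condition in dimension one. In two examples they solve it by a Riccati equation. The first of these has $\sigma=\gamma=u$ and $\mu_0=N(0,1)$.

One may ask how far this can be taken. Is the condition sufficient, and can the best gain be computed in general? Without interaction the best gain is that of Kalman and Bucy \cite{KB}, and Athans and Tse \cite{AT} recover it by treating the gain as a control. Mean-field linear-quadratic problems in which the mean has a gain of its own reduce to two Riccati equations, see for example \cite{AM}. For a constant gain shared by several plants, stationarity conditions are given in \cite{BIGKV}, and a spurious local minimum for two plants is reported in \cite{SBM}.

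On the side of complexity, Blondel and Tsitsiklis \cite{BT} prove NP-hardness of simultaneous stabilization by output feedback and of stabilization with bounded gains. Unconstrained static output feedback stabilization was recently shown to be NP-hard \cite{Lof,ACNT,BS} and $\exists\mathbb R$-complete \cite{Liu}. Sensor selection for the Kalman filter is NP-hard \cite{ZAS}, even within any constant factor \cite{YWRS}. In these reductions the size of the system grows with the combinatorial input. In fixed dimension, hardness is known for products of matrices chosen from a finite set \cite{BHP}, where the discrete choice is part of the problem. In \eqref{cost} there is no such choice, since the gain is an arbitrary function of time. We know of no earlier hardness result for this problem in any dimension.

We keep the noise of the first example of \cite{DHHL} and move the mean of $\mu_0$ from $0$ to $1$. The coefficients $A,B,C,D$ are bounded and constant on unit intervals. Writing $J^*=\inf J$, we prove the following for every fixed $\varepsilon\in(0,1)$.
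\begin{itemize}
\item In dimension one, it is NP-hard to compute $J^*$, or a gain that attains it, with relative error $2^{-T^\varepsilon}$ (Theorem \ref{thm1}).
\item In every fixed dimension $n\ge3$, this is NP-hard even within a factor $2^{T^{1-\varepsilon}}$ (Theorem \ref{thm3}). The power of $T$ is sharp, because the gain $\Gamma=0$, which ignores the measurements, is within a factor $2^{O(T)}$.
\item In dimension one, and with no complexity assumption, a local minimizer of $J$ can have cost $2^{\Omega(T)}J^*$, and there can be $2^{\Omega(\sqrt T)}$ local minimizers that are not optimal (Examples \ref{ex1} and \ref{ex2}).
\end{itemize}
These results concern the class \eqref{filter} and say nothing about the conditional expectation. The reductions use time-dependent coefficients written in binary. We do not settle the case of constant coefficients, nor approximation within a constant factor in dimensions one and two.

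Both reductions start from the partition problem. Encoding signs by the minima of a nonconvex function is an old idea \cite{Sahni}. The difficulty here is to create such minima, and to remember a sum of many signs, in a filter of fixed dimension. In dimension one we balance the error of the mean against the error of the deviations from the mean, so that two gains become exactly equally good. In dimension three one of these errors confines the transition matrix of the other to a neighbourhood of the Heisenberg group, where a sign can be chosen by solving a quadratic equation.

Section 2 states the assumptions and computes the cost. Section 3 rewrites the partition problem as two finite-dimensional control problems. Section 4 realizes them by filters and gives the theorems and examples.

\section{The model and the filtering problem}

We write $\e_j$ for the coordinate vectors, $E_{ij}$ for the matrix units and a prime for the transpose. We work under the following assumptions.
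\begin{enumerate}
\item[(A1)] The processes $x,y$ take values in $\R^n$, and $W,V$ are independent standard Brownian motions in $\R^n$.
\item[(A2)] $\sigma(u,t)=\gamma(u,t)=u_1I$ and $\mu_0=N(\e_1,I)$.
\item[(A3)] The horizon $T$ is a positive integer. The matrices
\[
A_1=A+B,\qquad C_1=C+D,\qquad A_2=A,\qquad C_2=C
\]
are constant on each interval $[j,j+1)$ and have entries in $[-1,1]$.
\end{enumerate}
Any choice of $A_1,C_1,A_2,C_2$ determines $A,B,C,D$. An \emph{instance} is such a system with rational entries, listed in binary for each of the $T$ intervals. In particular, its length is at least $T$. A \emph{rational gain} is a step function with rational values and breakpoints.

Let $\Phi_i(t,s)$ be the transition matrix of $A_i-\Gamma C_i$, and put
\[
P_i(t)=\int_0^t\Phi_i(t,s)\big(I+\Gamma(s)\Gamma(s)'\big)\Phi_i(t,s)'ds,\qquad i=1,2.
\]

\begin{lemma}\label{split}
Under (A1)--(A3),
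\begin{equation}\label{J12}
J=J_1+J_2,\qquad J_i=\int_0^T\tr P_i(t)\,dt.
\end{equation}
Moreover, $J(0)\le16n^2T^2e^{2nT}J^*$.
\end{lemma}

\begin{proof}
Let $dZ_i=(A_i-\Gamma C_i)Z_i\,dt+dW-\Gamma dV$ with $Z_i(0)=0$, so that $Z_i$ has covariance $P_i$. Subtracting \eqref{filter} from the signal equation shows that
\[
x(u,t)-z(u,t)=Z_1(t)+(u_1-1)Z_2(t).
\]
Under $\mu_0$, the variable $u_1-1$ has mean $0$ and variance $1$. This gives \eqref{J12}.

Since $\|A_i\|,\|C_i\|\le n$, we have $J(0)\le nT^2e^{2nT}$. For any gain, the function $\pi=\tr P_1$ satisfies
\[
\dot\pi=2\tr(A_1P_1)+n+\|\Gamma-P_1C_1'\|_F^2-\|P_1C_1'\|_F^2\ge n-2n\pi-n^2\pi^2.
\]
The right side is at least $1/2$ when $\pi\le1/(8n)$. Hence $\pi(t)\ge\min\{t/2,1/(8n)\}$, and $J^*\ge1/(16n)$.
\end{proof}

If $\mu_0$ is centred, the same computation gives $J=J_2$, which the Kalman--Bucy gain minimizes. The difficulty therefore comes from using one gain for both terms of \eqref{J12}.

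For $n=1$, put $\Lambda_i(s)=\int_s^T\Phi_i(t,s)^2dt$. Differentiating \eqref{J12} in a direction $\beta$ gives $2\int_0^T\beta\sum_i\Lambda_i(\Gamma-P_iC_i)\,dt$. Thus the G\^ateaux derivative of $J$ vanishes exactly when
\begin{equation}\label{euler}
(\Lambda_1+\Lambda_2)\Gamma=\Lambda_1P_1C_1+\Lambda_2P_2C_2\quad\text{a.e.}
\end{equation}
We use the necessary condition of \cite{DHHL} in this form. We do not rely on the expanded formulas printed there, in which some cross terms have $\bar\sigma$ in place of $\Gamma\bar\gamma$.

\section{Reformulation of the partition problem as a control problem}

Let $v_1,\dots,v_N$ be positive integers written in binary, and put
\[
S=v_1+\dots+v_N,\qquad w_k=v_k/S.
\]
A \emph{partition} is a vector $\tau\in\{-1,1\}^N$ with $\sum_k\tau_kv_k=0$. Deciding whether one exists is NP-complete \cite{Karp}. In the proofs below, the constants in $O(\cdot)$ are absolute.

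We begin with the problem that will be realized in dimension one. For $\theta,\eta>0$, define
\[
p(\theta)=\theta^2+4(1-\theta)^2,\qquad g(\theta,\eta)=\lambda p(\theta)(1+\eta^2),\qquad h(\theta,\eta)=-3\log\theta-2\log\eta.
\]

\begin{lemma}\label{wells}
There is $\lambda>0$ such that $g+h$ attains its minimum $f_*$ at exactly two points. At these points $h$ takes two different values $h_*\pm\Delta$, where $\Delta>0$. For some $\kappa_0>0$,
\begin{equation}\label{growth}
g+h-f_*\ge\kappa_0\min\big\{1,(|h-h_*|-\Delta)^2\big\}\quad\text{on }(0,\infty)^2.
\end{equation}
The constants $\lambda,f_*,h_*$ can be computed within $2^{-j}$ in time polynomial in $j$.
\end{lemma}

\begin{proof}
In this proof a prime denotes the derivative in $\theta$. Since $p\ge4/5$, the sublevel sets of $g+h$ are compact in $(0,\infty)^2$. The minimum in $\eta$ is attained at $\eta^2=1/(\lambda p)$ and equals $1+\log\lambda+\phi_\lambda(\theta)$, where
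\[
\phi_\lambda=\lambda p+\log p-3\log\theta.
\]
Let $m_1(\lambda)$ and $m_2(\lambda)$ be the minima of $\phi_\lambda$ on $(0,2]$ and on $[2,\infty)$. They are concave, hence continuous, in $\lambda>0$. As $\lambda\to0$, $m_1$ stays bounded below, while $m_2\le\phi_\lambda(\lambda^{-1/2})\to-\infty$. For $\lambda\ge1$ we have $m_1\le\phi_\lambda(1)=\lambda$ and $m_2(\lambda)\ge m_2(1)+8(\lambda-1)$. So we can fix $\lambda$ with $m_1=m_2$. Since $\phi_\lambda'(2)=12\lambda\ne0$, there are global minimizers $\theta^-<2<\theta^+$.

The polynomial
\[
\theta p\,\phi_\lambda'=\theta p'(\lambda p+1)-3p
\]
has degree four, a positive leading coefficient and the value $-12$ at zero. It therefore has a negative root. It also vanishes at $\theta^-$, at $\theta^+$ and at a point between them, so all its roots are simple. Thus there are no other minimizers, and $\phi_\lambda''(\theta^\pm)>0$.

At the two corresponding minimizers of $g+h$ the Hessian is positive definite, because $\partial_\eta^2(g+h)>0$ and its Schur complement is $\phi_\lambda''$. At these points $h=f_*-1-\lambda p(\theta^\pm)$. The two values differ, since $p(\theta^-)<8<p(\theta^+)$. Inequality \eqref{growth} follows from Taylor's formula near the two points and from compactness of the sublevel sets elsewhere.

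Finally, $(\theta^-,\theta^+,\lambda)$ solves the system
\[
\phi_\lambda'(\theta^-)=\phi_\lambda'(\theta^+)=\phi_\lambda(\theta^+)-\phi_\lambda(\theta^-)=0.
\]
Its Jacobian determinant there is $\phi_\lambda''(\theta^-)\phi_\lambda''(\theta^+)(p(\theta^+)-p(\theta^-))\ne0$. Newton's method from a fixed nearby rational point gives the last assertion, since logarithms and exponentials can be evaluated in polynomial time \cite{Brent}.
\end{proof}

We call the two minimizers the \emph{wells} and label them by the sign of $h-h_*$. For controls $(\theta_k,\eta_k)\in(0,\infty)^2$, $k\le N$, write $g_k=g(\theta_k,\eta_k)$ and $h_k=h(\theta_k,\eta_k)$, and define
\begin{equation}\label{F}
F=\sum_kw_kg_k+\exp\Big(\sum_kw_kh_k-h_*\Big),\qquad F_*=f_*+1-h_*.
\end{equation}
Note that $F_*>1$, since $f_*-h_*$ is the average of $g$ over the two wells. With $\mathcal E(r)=e^r-1-r$, we have
\begin{equation}\label{identity}
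F-F_*=\sum_kw_k(g_k+h_k-f_*)+\mathcal E\Big(\sum_kw_kh_k-h_*\Big).
\end{equation}

\begin{lemma}\label{gap}
(i) If each $(\theta_k,\eta_k)$ is the well with label $\tau_k$, then
\[
F=F_*+\mathcal E\Big(\Delta\sum_k\tau_kw_k\Big).
\]
(ii) There is an absolute constant $\kappa\in(0,1)$ with the following property. If $F\le F_*+\kappa S^{-2}$, then $|h_k-h_*|\ge\Delta/2$ for all $k$, and the signs of $h_k-h_*$ form a partition.
\end{lemma}

\begin{proof}
Part (i) is immediate from \eqref{identity}. For (ii), put
\[
d_k=\big||h_k-h_*|-\Delta\big|,\qquad r=\sum_kw_kh_k-h_*.
\]
By \eqref{growth} and \eqref{identity}, $\sum_kw_k\min\{1,d_k^2\}\le\kappa/(\kappa_0S^2)$. As $w_k\ge1/S$, a small $\kappa$ forces $d_k\le\min\{1,\Delta\}/2$. The Cauchy--Schwarz inequality then gives $\sum_kw_kd_k\le\sqrt{\kappa/\kappa_0}/S$. Since $\mathcal E(r)\ge\frac13\min\{1,r^2\}$, we also have $|r|\le\sqrt{3\kappa}/S$. Hence the signs $\tau_k$ of $h_k-h_*$ satisfy
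\[
\Delta\Big|\sum_k\tau_kv_k\Big|\le\sqrt{\kappa/\kappa_0}+\sqrt{3\kappa}<\Delta
\]
for small $\kappa$. The sum is an integer, so it is zero.
\end{proof}

The problem that will be realized in dimension three is a program acting on a $3\times3$ matrix $X$, initially $X=I$. It has three kinds of instruction.
\begin{itemize}
\item A \emph{shear} multiplies $X$ on the left by a prescribed matrix $I+rE_{ij}$, with $i\ne j$ and $|r|\le1$.
\item A \emph{move} multiplies $X$ on the left by $I+K\e_3c$. The row vector $c$ is prescribed and equals $(1,0,0)$ or $(1,\pm1,0)$. The number $K\in\R$ is a free control.
\item A \emph{test} leaves $X$ unchanged and records a residual. The \emph{short test} of row $j$ records $|X_{j1}|$. The \emph{long test} of row $3$ records $\max\{|X_{31}|,|X_{32}|\}$.
\end{itemize}
We combine these into two operations on matrices of the form
\[
X=\begin{pmatrix}1&0&0\\ \xi&1&0\\ \zeta&\nu&1\end{pmatrix}.
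\]
The operation $\step(\pm,r)$ consists of the shear $I+rE_{31}$, the move with $c=(1,\pm1,0)$ and the short test of row $3$. It acts by
\begin{equation}\label{step}
(\xi,\zeta,\nu)\mapsto\big(\xi,\ \zeta+r+K(1\pm\xi),\ \nu\pm K\big).
\end{equation}
For the second operation, let $U=(I-E_{23})(I+E_{32})(I-E_{23})$, so that $U\e_2=\e_3$ and $\e_1'U=\e_1'$. A \emph{jump} applies $U$ (three shears), the move with $c=(1,0,0)$, and $U^{-1}$ (three shears). Its product is $I+KE_{21}$, so it changes $\xi$ arbitrarily and keeps $\zeta$ and $\nu$.

The program consists of $N$ blocks followed by the short test of row $2$. Block $k$ is
\begin{gather*}
\step(+,-1),\quad\step(-,1),\quad\text{jump},\quad\step(+,1),\quad\step(-,-1),\\
\text{long test},\quad\text{shear }I+\tfrac14w_kE_{21}.
\end{gather*}
In total there are $5N$ moves, $11N$ shears and $5N+1$ tests.

\begin{lemma}\label{program}
(i) If a partition exists, there are controls with $|K|\le2$ for which all residuals vanish.

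(ii) There is an absolute constant $\kappa_1>0$ such that, if some controls make all residuals at most $\delta\le\kappa_1(NS)^{-2}$, then a partition exists. For rational controls it can be found from them in polynomial time.
\end{lemma}

\begin{proof}
Consider a block that starts with $|\xi|\le1/2$ and $|\zeta|,|\nu|\le\delta$, and whose residuals are at most $\delta$. Let $\tilde\xi$ be the value of $\xi$ after the jump, and let $K_1,\dots,K_4$ be the controls of the four steps. By \eqref{step}, the short tests give
\begin{align*}
K_1(1+\xi)&=1+O(\delta),&K_2(1-\xi)&=-1+O(\delta),\\
K_3(1+\tilde\xi)&=-1+O(\delta),&K_4(1-\tilde\xi)&=1+O(\delta).
\end{align*}
The long test gives $K_1-K_2+K_3-K_4=O(\delta)$. Therefore
\[
K_4-K_3=\frac2{1-\xi^2}+O(\delta),\qquad(K_4-K_3)(1-\tilde\xi^2)=2+O(\delta)(1+|\tilde\xi|).
\]
Dividing, we get $\tilde\xi^2=\xi^2+O(\delta)(1+|\tilde\xi|)$. For small $\delta$ this implies $|\tilde\xi|\le1$. It follows that $\tilde\xi=\rho\xi+O(\sqrt\delta)$, where $\rho$ is the sign of $\xi\tilde\xi$ and we take $\rho=1$ if the product is zero.

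Let $\xi_k$ be the value of $\xi$ after block $k$. Then $\xi_0=0$ and
\[
\xi_k=\rho_k\xi_{k-1}+\tfrac14w_k+O(\sqrt\delta).
\]
By induction, $|\xi_k|\le\frac14+O(N\sqrt\delta)\le\frac12$, so the argument applies to every block. With $\tau_k=\prod_{j>k}\rho_j$, the last test gives $|\sum_k\tau_kv_k|=O(NS\sqrt\delta)<1$. This proves (ii).

For (i), let $\tau$ be a partition and put $\xi_k=\frac14\tau_k\sum_{j\le k}\tau_jw_j$. In block $k$, jump from $\xi_{k-1}$ to $\xi_k-\frac14w_k=\pm\xi_{k-1}$, and solve the four equations above without error terms. Then $|K_j|\le4/3$ and $K_1-K_2+K_3-K_4=0$. Since also $\xi_N=0$, all residuals vanish.
\end{proof}

\section{The complexity of the optimal filter}

Fix $\varepsilon\in(0,1]$ and a large integer constant $L_0$, and put
\begin{equation}\label{L}
L=\big(L_0(N+\lceil\log_2S\rceil)\big)^{\lceil1/\varepsilon\rceil}.
\end{equation}
Both systems below have horizon $L\le T=O(NL)$, which is polynomial in the length of the partition input. We take $L_0$ so large that each of the finitely many quantities of the form $2^{O(N)}(ST)^{O(1)}$ met below is at most $e^{L/4}$.

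First let $n=1$. Then
\begin{equation}\label{scalar}
J_i=\iint_{0<s<t<T}\exp\Big(2\int_s^t(A_i-C_i\Gamma)\Big)\big(1+\Gamma(s)^2\big)\,ds\,dt.
\end{equation}
Define
\[
M=e^{2L}-1,\qquad b=(4M)^{-1/2},\qquad\omega=\log\frac{e^{-h_*}M^2}{(e^{3L}-1)(e^L-1)}=O(1).
\]
The coefficients are given by the following schedule, in which the middle part is repeated for $k=1,\dots,N$ and is called block $k$. Coefficients that are not mentioned are zero.
\begin{center}
\begin{tabular}{lll}
\toprule
Interval&Length&Coefficients\\
\midrule
initial rise&$3L$&$A_2=1/2$\\
\midrule
descent&$L$&$A_1=-1$\\
valley&$L+L$&$A_1=-1$, then $A_1=1$\\
first window&$1$&$C_1=b$, $C_2=-\frac32w_kb$\\
ramp&$L$&$A_1=\log(\lambda w_k)/(2L)$\\
first peak&$L+L$&$A_1=1$, then $A_1=-1$\\
second window&$1$&$C_1=1$, $C_2=-w_k$\\
second peak&$L+L$&$A_1=1$, then $A_1=-1$\\
\midrule
last ramp&$L$&$A_2=\omega/(2L)$\\
final rise&$L$&$A_2=1/2$\\
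\bottomrule
\end{tabular}
\end{center}
Thus $T=N(8L+2)+5L$, and (A3) holds. For any gain, let $\theta_k$ and $\eta_k$ be the values of $\exp(-\int C_1\Gamma)$ over the first and second windows of block $k$. Let $F$ be given by \eqref{F}.

\begin{lemma}\label{real1}
Every gain satisfies $J\ge M^2F$. Conversely, let $R\ge2$. Any values $\theta_k,\eta_k\in[1/R,R]$ are produced by a bounded gain with
\[
J\le M^2\big(F+R^{O(N)}T^2e^{-L}\big).
\]
\end{lemma}

\begin{proof}
The integrands in \eqref{scalar} are positive. For the lower bound we keep three kinds of term.

(a) In $J_1$, take $s$ in the valley and $t$ in one of the peaks of block $k$, and keep the summand $1$ of $1+\Gamma^2$. The valley and the peak each contribute the factor $2\int_0^Le^{2r}dr=M$, and the ramp contributes $\lambda w_k$. The two peaks together give $M^2\lambda w_k\theta_k^2(1+\eta_k^2)$.

(b) In $J_1$, take $s$ in the first window and $t$ in one of the peaks of block $k$, and keep the summand $\Gamma^2$. Identify the window with $[0,1]$ and put $Y(s)=\exp(-\int_s^1b\Gamma)$. Then $Y(0)=\theta_k$, $Y(1)=1$ and
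\begin{equation}\label{CS}
\int_0^1Y^2\Gamma^2ds=b^{-2}\int_0^1\dot Y^2ds\ge4M(1-\theta_k)^2.
\end{equation}
So these terms give at least $4M^2\lambda w_k(1-\theta_k)^2(1+\eta_k^2)$.

(c) In $J_2$, take $s$ in the initial rise and $t$ in the final rise, and keep the summand $1$. This gives
\[
(e^{3L}-1)(e^L-1)e^\omega\prod_k\theta_k^{-3w_k}\eta_k^{-2w_k}=M^2\exp\Big(\sum_kw_kh_k-h_*\Big).
\]
Adding (a)--(c), we get $J\ge M^2F$.

For the converse, let $\Gamma=0$ off the windows and $\Gamma=-\log\eta_k$ on the second window of block $k$. On the first window take $\Gamma=\dot Y/(bY)$ with $Y(s)=\theta_k+(1-\theta_k)s$. Then \eqref{CS} is an equality, so the terms (a)--(c) add up to exactly $M^2F$.

It remains to bound the omitted terms. The gain and the ramps multiply the exponential in \eqref{scalar} by at most $R^{O(N)}$. The factor $1+\Gamma^2$ is at most $R^{O(1)}e^{2L}$ on the first windows and at most $R^{O(1)}$ elsewhere.

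In $J_2$, an omitted term has either $s$ after the initial rise or $t$ before the final rise. In both cases the integrand is at most $R^{O(N)}e^{3L}$.

For $J_1$, let $\alpha(t)$ be the integral of $A_1$ over $[0,t]$ with the ramps left out. Count the initial rise as part of the first descent, and the last two intervals as part of block $N$. On block $k$, the function $\alpha+kL$ lies in $[-L,L]$. It is nonnegative off the valley, and nonpositive off the descent and the peaks. For $s$ in block $j$ and $t$ in block $k\ge j$, the integrand is at most
\[
R^{O(N)}\Big[e^{-2(\alpha(s)+jL)}(1+\Gamma(s)^2)\Big]\Big[e^{2(\alpha(t)+kL)}\Big]e^{-2L(k-j)}.
\]
Each bracket is at most $R^{O(1)}e^{2L}$. For an omitted term, either $j<k$, or the omitted part of the first bracket is at most $R^{O(1)}$, or the second bracket is at most $1$. So the omitted integrand is at most $R^{O(N)}e^{2L}$. Since $M^2\ge e^{4L}/2$, the result follows.
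\end{proof}

\begin{theorem}\label{thm1}
Let $n=1$ and fix $\varepsilon\in(0,1)$. Given an instance and a rational number $q>0$, it is NP-hard to distinguish between
\[
J^*\le q\qquad\text{and}\qquad J^*\ge\big(1+2^{-T^\varepsilon}\big)q.
\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every instance, a rational gain with $J\le(1+2^{-T^\varepsilon})J^*$.
\end{theorem}

\begin{proof}
We first make the schedule rational. Replace each ramp coefficient by a rational number within $e^{-L}$ of it. In both $C_1$ and $C_2$, replace $b$ by a rational $\tilde b$ with $|\log(\tilde b/b)|\le e^{-L}$. By Lemma \ref{wells}, this takes polynomial time.

Multiplication by $b/\tilde b$ on the first windows is a bijection between the gains of the two systems. It preserves $C_i\Gamma$, and hence $F$. It changes the integrands in \eqref{scalar} by a factor $1+O(Te^{-L})$, uniformly in $\Gamma$. By Lemma \ref{real1}, every gain of the rational instance therefore satisfies
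\begin{equation}\label{lower}
J\ge(1-e^{-L/2})M^2F.
\end{equation}
If a partition exists, Lemmas \ref{gap}(i) and \ref{real1} give $J^*\le M^2(F_*+e^{-L/2})$.

Compute a rational $q$ with
\[
F_*+\frac{\kappa}{4S^2}\le\frac q{M^2}\le F_*+\frac{\kappa}{2S^2}.
\]
By \eqref{L}, both $e^{-L/2}$ and $2^{-T^\varepsilon}$ are at most $2^{-L_0/2}S^{-2}$. So $J^*\le q$ if a partition exists. Conversely, by \eqref{lower}, any gain with $J\le(1+2^{-T^\varepsilon})q$ has $F\le F_*+\kappa S^{-2}$, and Lemma \ref{gap}(ii) gives a partition. This proves the first assertion.

For a rational gain the numbers $h_k$ are rational and can be computed in polynomial time. If a partition exists and the gain is as in the second assertion, comparing the $h_k$ with a fixed rational approximation of $h_*$ produces a partition. Checking the resulting signs thus decides the partition problem.
\end{proof}

Now let $n=3$. Put $H=25NL$ and $\Pi=\diag(1,1,0)$, and let $a$ be a rational number in $[e^{2L-H},2e^{2L-H}]$. We take $C_2=0$ throughout, and again all coefficients that are not mentioned are zero.

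On $[0,H-L)$ let $A_1=\Pi$, and on $[H-L,H)$ let $A_1=E_{11}$. Then run the program of Section 3 as follows.
\begin{itemize}
\item A shear $I+rE_{ij}$ is a unit interval with $A_1=rE_{ij}$.
\item A move with row vector $c$ is a unit interval with $C_1=a\e_1c$.
\item A test of row $j$ has $A_1=E_{jj}$ for time $l$ and then $A_1=-E_{jj}$ for time $l$. Here $l=L$ for a short test and $l=2L$ for a long test.
\end{itemize}
Finish with an interval of length $H$ on which $A_2=\Pi$. This instance can be written down in polynomial time.

\begin{lemma}\label{real3}
If a partition exists, then $J^*\le e^{2H+L/4}$. If some gain has $J\le e^{2H+L}$, then a partition exists. If that gain is rational, a partition can be found from it in polynomial time.
\end{lemma}

\begin{proof}
Whatever the gain, the transition matrix $\Phi_1$ across a shear is $I+rE_{ij}$, and across a test it is $I$. Also,
\[
P_1(H)\succeq\diag(\pi_1,\pi_2,\pi_3),\qquad\pi_1=\frac{e^{2H}-1}2,\quad\pi_2=\frac{e^{2H-2L}-1}2+L,\quad\pi_3=H,
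\]
with equality if $\Gamma=0$ on $[0,H]$. Put $X(t)=\Phi_1(t,H)$. For $t\ge H$,
\begin{equation}\label{P1}
P_1(t)=X(t)P_1(H)X(t)'+\int_H^t\Phi_1(t,s)\big(I+\Gamma(s)\Gamma(s)'\big)\Phi_1(t,s)'ds.
\end{equation}

Suppose that a partition exists, and take the controls of Lemma \ref{program}(i). Let $\Gamma=-(K/a)E_{31}$ on each move and $\Gamma=0$ elsewhere. Since $c\e_3=0$, the transition matrix across a move is $I+K\e_3c$. So $X$ follows the program exactly.

Outside the tests, $\|X(t)\|\le2^{O(N)}$. During a test, one row is multiplied by a factor between $1$ and $e^l$. Since the residuals vanish, the three columns of $X(t)$ always have norms at most $2^{O(N)}$, $2^{O(N)}e^L$ and $2^{O(N)}e^{2L}$. Hence the first term of \eqref{P1} has trace at most $2^{O(N)}e^{2H}$. For $H\le s\le t$ we have
\[
\|\Phi_1(t,s)\|\le2^{O(N)}e^{2L},\qquad1+\|\Gamma\|^2=O(e^{2H-4L}).
\]
So the second term has trace at most $2^{O(N)}Te^{2H}$. For $t\le H$ we have $\tr P_1(t)=O(e^{2H})$. Finally, $\|\Phi_2\|\le e^H$ and $\Phi_2(t,s)\Gamma(s)=\Gamma(s)$, so $\tr P_2=O(Te^{2H})$. Altogether,
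\[
J\le2^{O(N)}T^2e^{2H}\le e^{2H+L/4}.
\]

Now let $\Gamma$ be any gain with $J\le e^{2H+L}$. Keeping only $s\le T-H\le t$ in $J_2$, we get
\[
J_2\ge\int_0^{T-H}\Big(\frac{e^{2H}-1}2\|\Pi\Gamma\|_F^2+H\|(I-\Pi)\Gamma\|_F^2\Big)ds.
\]
Consider a move, identify its interval with $[0,1]$, and let $G=\Gamma\e_1$. The last inequality implies
\[
a\int_0^1\|\Pi G\|\,dt=O(e^{5L/2-H}),\qquad a\int_0^1\|G\|\,dt=O(e^{5L/2}).
\]
On this interval $\Phi(t)=\Phi_1(t,0)$ satisfies $\dot\Phi=-aGc\Phi$. Multiplying on the left by $c$ gives $c\Phi(t)=\exp(-a\int_0^tcG)\,c$. Since $cG=c\Pi G$, we obtain
\[
\Phi(1)=I-a\int_0^1G(t)\exp\Big(-a\int_0^tcG\Big)dt\;c=I+K\e_3c+O(e^{5L-H}),
\]
where $K=-a\int_0^1\Gamma_{31}dt$.

Run the program with these numbers $K$ as controls, and call its matrix $\hat X$. In $X$ and in $\hat X$, each move has norm at most $e^{3L}$ and each shear has norm at most $2$. Replacing the moves one at a time, we find that between instructions
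\[
\|X-\hat X\|\le O(N)\,e^{5L-H}e^{15NL}2^{11N}\le e^{-L}.
\]
By \eqref{P1}, a test of row $j$ that starts with the matrix $X$ contributes at least
\[
(e^{2l}-1)\big(\pi_1X_{j1}^2+\pi_2X_{j2}^2\big)
\]
to $J_1$. Since $J_1\le e^{2H+L}$, we have $X_{j1}=O(e^{-L/2})$ at every test, and $X_{32}=O(e^{-L/2})$ at every long test. Thus all residuals of $\hat X$ are $O(e^{-L/2})$, which is at most $\kappa_1(NS)^{-2}$. Lemma \ref{program}(ii) finishes the proof, since a rational gain gives rational controls.
\end{proof}

\begin{theorem}\label{thm3}
Fix $n\ge3$ and $\varepsilon\in(0,1)$. Given an instance of dimension $n$ and a rational number $q>0$, it is NP-hard to distinguish between
\[
J^*\le q\qquad\text{and}\qquad J^*\ge2^{T^{1-\varepsilon}}q.
\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every instance, a rational gain with $J\le2^{T^{1-\varepsilon}}J^*$. On the other hand, $J(0)\le16n^2T^2e^{2nT}J^*$ for every instance.
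\end{theorem}

\begin{proof}
For $n>3$, pad the coefficients above with zero rows and columns. Then $\Phi_i$ is block lower triangular, with the identity as its lower right block. The cost is therefore at least $(n-3)T^2$ plus the three-dimensional cost of the upper left $3\times3$ block of $\Gamma$. Equality holds when the other blocks of $\Gamma$ vanish. We may assume $(n-3)T^2\le e^{L/4}$.

Choose a rational $q\in[2e^{2H+L/4},3e^{2H+L/4}]$. Since $L^\varepsilon\ge L_0N$, we have $T^{1-\varepsilon}\le O(N)L^{1-\varepsilon}\le L/2$. Hence $2^{T^{1-\varepsilon}}q\le e^{2H+L}$. Both hardness assertions now follow from Lemma \ref{real3}. The last assertion is part of Lemma \ref{split}.
\end{proof}

The same reductions limit sufficient conditions. Suppose that, for some fixed $n\ge3$, every instance had a lower bound on $J^*$ exceeding $2^{-T^{1-\varepsilon}}J^*$, with a proof of polynomial length that can be checked in polynomial time. Such a proof would certify $J^*>q$ whenever no partition exists, and then $\mathrm{NP}=\mathrm{coNP}$.

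We finish by returning to the scalar schedule, with its real coefficients, to show unconditionally that \eqref{euler} is far from sufficient. Formula \eqref{scalar} defines $J$ on $L^2[0,T]$, and the lower bound of Lemma \ref{real1} holds there too.

\begin{lemma}\label{local}
For the scalar schedule, let $\mathcal C\subset L^2[0,T]$ be a nonempty set defined by finitely many non-strict linear inequalities in $\log\theta_k$ and $\log\eta_k$. Then $J$ attains its minimum on $\mathcal C$. A minimizer at which all the inequalities are strict is a local minimizer of $J$ in $L^2$, satisfies \eqref{euler}, and is bounded.
\end{lemma}

\begin{proof}
Setting $\Gamma=0$ off the windows preserves $\mathcal C$ and does not increase $J$. On a window, $A_i=0$ and $C_1C_2<0$. So for $s$ in a window and $t$ in the next unit interval, $\max_i\Phi_i(t,s)\ge e^{-1}$. Hence $J\ge e^{-2}\|\Gamma\|_{L^2}^2$ for gains supported on the windows, and there is a weakly convergent minimizing sequence.

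Along this sequence the functions $\Phi_i$ converge uniformly. Since $\mathcal C$ is weakly closed and weighted $L^2$ norms are weakly lower semicontinuous, the limit is a minimizer. If the inequalities are strict, it is an interior point of $\mathcal C$. Then \eqref{euler} holds, and it gives $|\Gamma|\le\max\{P_1,P_2\}$.
\end{proof}

\begin{example}\label{ex1}
Take $N=1$ and a large integer $L$, and set $A_1=0$ on the first peak. Then $T=13L+2$. Lemmas \ref{real1} and \ref{local} hold with the same proofs, with the contribution of that peak removed:
\[
F=\lambda p(\theta)\eta^2+e^{-h_*}\theta^{-3}\eta^{-2},\qquad\psi(\theta):=\min_\eta F=2\sqrt{\lambda e^{-h_*}p(\theta)\theta^{-3}}.
\]
The derivative of $p(\theta)\theta^{-3}$ is $-\theta^{-4}(5\theta-6)(\theta-2)$. So on $(0,2]$ the function $\psi$ is least at $6/5$, and $\psi(6/5)<\psi(2)$.

Let $\Gamma_0$ minimize $J$ on $\{\theta\le2\}$. By Lemma \ref{real1}, $J(\Gamma_0)/M^2\to\psi(6/5)$ as $L\to\infty$, while $J\ge M^2\psi(2)$ when $\theta=2$. Thus, for large $L$, $\Gamma_0$ is a bounded local minimizer and solves \eqref{euler}.

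However, the values $\theta=r^4$ and $\eta=r^{-5}$, with $r\ge2$, give
\[
J^*\le M^2\big(O(r^{-2})+r^{O(1)}T^2e^{-L}\big).
\]
Taking $\log r$ to be a small fixed multiple of $L$, we obtain
\[
J(\Gamma_0)\ge e^{\kappa_2T}J^*
\]
for an absolute constant $\kappa_2>0$ and all large $L$.
\end{example}

\begin{example}\label{ex2}
Let $N$ be large and even, let $v_1=\dots=v_N=1$, and take $\varepsilon=1$ in \eqref{L}. Then $T=O(N^2)$. For each sign vector $\tau$ with $\sum_k\tau_k=2$, minimize $J$ on the set
\[
\big\{\tau_k(h_k-h_*)\ge0,\ k=1,\dots,N\big\}.
\]
By Lemmas \ref{gap}(i) and \ref{real1}, the minimum is at most $M^2(F_*+O(N^{-2}))$. If some $h_k=h_*$, then \eqref{growth} and \eqref{identity} give $F\ge F_*+\kappa_0\min\{1,\Delta^2\}/N$. So the minimizer satisfies all the inequalities strictly, and Lemma \ref{local} applies.

Since $\tau$ is not a partition, Lemma \ref{gap}(ii) shows that this minimizer costs more than $M^2(F_*+\kappa N^{-2})$. On the other hand, a partition exists, so $J^*\le M^2(F_*+e^{-L/2})$. This scalar system therefore has at least $\binom N{N/2+1}=2^{\Omega(\sqrt T)}$ bounded solutions of \eqref{euler} that are locally optimal and not optimal.
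\end{example}

\end{document}
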